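\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bz}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\W}{\mathcal W}

\begin{document}

\title{How far can the nearest consistent system be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum norm of the over-constrained Weierstrass map is the distance from a
polynomial system to the systems with $k$ common roots. We ask how large this
minimum can be for an input whose coefficient vector has norm one. For pairs of
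complex polynomials of degree at most $d$, with $d\to\infty$ and
$k/d\to\kappa\in(0,1/9]$, we prove that the largest squared distance tends to
$1-2^{-\kappa}$. For a fixed number $N\ge2$ of polynomials and any
$\kappa\in(0,1)$, it is asymptotically between $(1-\frac1N)\kappa$ and
$(1-\frac1{5N})\kappa$. The first of these values is the exact worst case among
inputs whose coefficients of $x^j$ and $x^{d-j}$ tend to zero for each fixed $j$.
For over-constrained systems in $n$ variables, with roots required to impose
independent conditions, we find the largest distance exactly for $k=1$, and up to
a factor depending only on $n$ for all $k$.

\medskip
\noindent{\bf Keywords:} Approximate GCD, Weierstrass map, covering radius,
Szeg\H o's theorem
\end{abstract}

\section{Introduction}

A system with more equations than unknowns usually has no solution. One then
looks for the smallest change of its coefficients that creates a prescribed
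number $k$ of common roots. Ruatta, Sciabica and Szanto \cite{RSS} express the
size of this change as the minimum norm of a generalized Weierstrass map, and
give iterations to compute it. A small minimum is read as evidence that the data
come from a consistent system. To know what counts as small, one should know
which distance can be achieved for \emph{every} input.

Let $f=(f_1,\dots,f_N)$ consist of univariate polynomials of degree at most $d$,
and let $1\le k\le d$. Write $\delta_k(f)$ for the squared distance, in the
2-norm of the coefficients, from $f$ to the $N$-tuples of degree at most $d$ with
$k$ distinct common roots. Our question is the following.

\begin{problem}\label{prob1}
Determine $R_N(d,k):=\max\{\delta_k(f):\|f\|=1\}$.
\end{problem}

The basic case is $N=2$, the nearest GCD problem of Karmarkar and Lakshman
\cite{KL}. Standard tools give $k/(2d)\le R_2(d,k)\le k/(d+1)$, with equality on
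the left for $k=d$ and on the right for $k=1$. Neither bound is of the right size
in between. Our main result (Theorem \ref{pairs}) is that, as $d\to\infty$,
\[
R_2(d,k)\longrightarrow 1-2^{-\kappa}\qquad\text{if } k/d\to\kappa\in(0,1/9],
\]
and that in this range $(1,x^d)/\sqrt2$ is asymptotically a farthest pair. The
lower bound $1-2^{-k/d}$ holds for all $k$ and $d$. For $1/9<\kappa<1$ we prove
only the asymptotic upper bound $\max\{1-2^{-\kappa},2\kappa/3\}$.

The exponential is caused by the coefficients at the two ends of the
polynomials. Suppose that the coefficients of $x^j$ and $x^{d-j}$ tend to zero
for each fixed $j$. Then the worst case is $(1-1/N)\kappa$, for every fixed
$N\ge2$ and every $\kappa\in(0,1)$ (Theorem \ref{light}). This number is the
limit of the codimension $(N-1)k$ of the set of systems with $k$ common roots,
divided by the dimension $N(d+1)$ of the space of all systems. With no hypothesis
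on the ends, $R_N(d,k)$ is asymptotically between $(1-\frac1N)\kappa$ and
$(1-\frac1{5N})\kappa$ (Theorem \ref{general}).

The multivariate setting of \cite{RSS} leads to a second question.

\begin{problem}\label{prob2}
For $N>n$ polynomials of degree at most $d$ in $n$ variables, of total norm one,
how large can the infimum of the squared norm of the Weierstrass map on $k$
points be?
\end{problem}

With $D=\binom{n+d}{n}$ and $1\le k\le D$, the answer is $k/D$ up to a factor
depending only on $n$. It is exactly $k/D$ if $k=1$ or $N\ge D$ (Theorem
\ref{multi}).

\subsection{Related work}

The formula for the nearest system with given roots is due to Karmarkar and
Lakshman \cite{KL}, and was extended in \cite{RSS} to prescribed supports and to
several variables. Later methods for computing the distance of a given input
include variable projection \cite{UM} and methods for the structured distance to
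singularity \cite{GGPS,NP}. Generic existence of nearest points over $\C$ is
studied in \cite{QML}. We know of no earlier work on the maximum of the distance
over all inputs.

There are two standard tools that bear on this maximum. Singular values of
Sylvester and subresultant matrices bound the distance from below
\cite{CGTW,EGL}. Proposition \ref{spaced} and the lower bound for general $k$ in
Theorem \ref{multi} are forms of that argument. Volume sampling \cite{DRVW}
bounds it from above, and Proposition \ref{volume} is that method applied on a
torus.

Our sharp upper bounds come from a different construction. Common roots are
created along an arc of the unit circle by Lagrange interpolation at some of the
roots of an auxiliary polynomial. We estimate the interpolant by Hermite's
contour integral, count the roots by the Erd\H os--Tur\'an inequality \cite{ET},
and treat the ends by Szeg\H o's theorem \cite{GS}. We also replace the parameter
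of a family of analytic discs by a high power of $x$. This device is familiar in
complex analysis, for instance from Poletsky's work \cite{Pol}.

\subsection{Notations}

We write $\C[x]_d$ for the polynomials of degree at most $d$, and regard
$f\in\C[x]_d^N$ as a polynomial with coefficients in $\C^N$. Its \emph{support}
is the set of exponents with nonzero coefficient. Vectors are columns, $|\cdot|$
is the Euclidean norm, and $^*$ is the conjugate transpose. The unit circle $\T$
carries arc length normalized to total mass one. An integral with no indicated
measure refers to this one, and is over $\T$ if no domain is shown. Thus the
coefficient norm satisfies $\|f\|^2=\int|f|^2$.

Distances are infima, so allowing multiple roots or roots at infinity does not
change $\delta_k$. The function $\sqrt{\delta_k}$ is 1-Lipschitz. In all
asymptotic statements $N\ge2$ is fixed and
\[
d\to\infty,\qquad k/d\to\kappa\in(0,1),
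\]
possibly along a subsequence. We suppress the dependence of $f$ on $d$.

\section{Univariate case}

We begin with the lower bounds. We then show how to create common roots along an
arc, which settles the case of small end coefficients. After that we treat the
ends and deduce the main result.

\subsection{Lower bounds from the Weierstrass map}

In this subsection we estimate the Weierstrass map of two monomial systems.

\begin{definition}
Let $z_1,\dots,z_k\in\C$ be distinct and nonzero, and put
$v_j=(z_1^j,\dots,z_k^j)^T$. For a finite set $I$ of integers let
$M_I=\sum_{j\in I}v_jv_j^*$. If $I$ is an interval of at least $k$ integers and
$j\in I$, let
\[
\ell_I(j):=v_j^*M_I^{-1}v_j .
\]
\end{definition}

By the least norm interpolation formula \cite[Section 2.1]{RSS}, $\ell_I(j)$ is
the squared distance from $x^j$ to the polynomials supported in $I$ that vanish
at $z_1,\dots,z_k$. Hence $0\le\ell_I(j)\le1$, this number is unchanged when $I$
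and $j$ are shifted together, and it does not increase when $I$ is enlarged.
Taking a trace, and using the determinant formula for a rank one update, we get
\begin{equation}\label{lev}
\sum_{j\in I}\ell_I(j)=k,\qquad
1-\ell_I(j)=\frac{\det M_{I\setminus\{j\}}}{\det M_I}.
\end{equation}
Write $\ell=\ell_{[0,d]}$. Then $\delta_k(x^{j_1},\dots,x^{j_N})$ is the infimum
of $\ell(j_1)+\dots+\ell(j_N)$ over the points $z_i$. By continuity, excluding
$z_i=0$ does not change this infimum.

\begin{proposition}\label{fermat}
For all $1\le k\le d$ we have
$\delta_k\bigl((1,x^d)/\sqrt2\bigr)\ge1-2^{-k/d}$.
\end{proposition}

\begin{proof}
For $0\le j<d$ we have $\ell(0)=\ell_{[j,j+d]}(j)\ge\ell_{[j,2d-1]}(j)$. For
$d\le j<2d$ we have $\ell(d)=\ell_{[j-d,j]}(j)\ge\ell_{[0,j]}(j)$. Apply the
second identity of (\ref{lev}) and multiply over $j$. Both products telescope:
\[
(1-\ell(0))^d\le\frac{\det M_{[d,2d-1]}}{\det M_{[0,2d-1]}},\qquad
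(1-\ell(d))^d\le\frac{\det M_{[0,d-1]}}{\det M_{[0,2d-1]}} .
\]
The matrices in the numerators are positive semidefinite of order $k$, and their
sum is $M_{[0,2d-1]}$. Minkowski's determinant inequality gives
\[
(1-\ell(0))^{d/k}+(1-\ell(d))^{d/k}\le1 .
\]
Since $y\mapsto y^{d/k}$ is convex, $1-\frac12(\ell(0)+\ell(d))\le2^{-k/d}$.
\end{proof}

\begin{proposition}\label{spaced}
Let $L\ge0$ be an integer such that $s:=\lfloor(d-2L)/(N-1)\rfloor\ge1$, and let
$f=N^{-1/2}x^L(1,x^s,\dots,x^{(N-1)s})$. Then
\[
\delta_k(f)\ge\Bigl(1-\frac1N\Bigr)\frac{k-2L-N}{d}.
\]
\end{proposition}

\begin{proof}
Let $I=[0,d+s-1]$. Then $\ell(j)\ge\ell_I(j+i)$ for $0\le j\le d$ and $0\le i<s$.
The $Ns$ integers $L+ls+i$, with $0\le l<N$ and $0\le i<s$, are distinct. They
omit $d-(N-1)s\le2L+N$ elements of $I$. By (\ref{lev}),
\[
s\sum_{l=0}^{N-1}\ell(L+ls)\ge k-2L-N .
\]
Divide by $Ns$ and use $s\le d/(N-1)$. If $k<2L+N$ the claim is trivial.
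\end{proof}

\subsection{Lagrange interpolation in a sector}

Let $\lambda$ be a vector polynomial of small degree and $\varphi$ a scalar
polynomial of degree close to $d$. The system $\lambda\varphi$ has almost $d$
common roots. We show that if only $\kappa d$ common roots are wanted, then the
middle part of $f-\lambda\varphi$ has to be removed only on an arc of length
about $\kappa$.

We use the Erd\H os--Tur\'an inequality \cite{ET}. If
$\psi=\sum_{j=0}^m\psi_jx^j$ with $\psi_0\psi_m\ne0$, then the number of roots of
$\psi$ with argument in a given arc of normalized length $\beta$ differs from
$m\beta$ by at most
\[
16\Bigl(m\log\frac{\sum_j|\psi_j|}{\sqrt{|\psi_0\psi_m|}}\Bigr)^{1/2}.
\]

\begin{proposition}\label{sector}
Let $\kappa<\kappa'<1$ and $K\ge1$. There is a constant $C=C(K,\kappa'-\kappa)$
such that the following holds for each integer $L\ge1$ and all sufficiently large
$d$. Suppose that $f\in\C[x]_d^N$ is written as
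\[
f=h+\lambda\varphi+E,
\]
where
\begin{itemize}
\item $h\in\C[x]_d^N$ has support disjoint from $[L,d-L]$;
\item $\lambda\in\C[x]_{6L}^N$ and $\varphi\in\C[x]_{d-6L}$, with
$\max_\T|\lambda|\le K$ and $\|\varphi\|\le K$;
\item $E$ has support in $[2L,d-2L]$, and $\|E\|\le K$.
\end{itemize}
Then for every arc $\Gamma\subset\T$ of length $\kappa'$,
\[
\sqrt{\delta_k(f)}\le\Bigl(\|h\|^2+\int_\Gamma|E|^2\Bigr)^{1/2}+CL^{-1/4}.
\]
\end{proposition}

\begin{proof}
Assume $d\ge12L$, and put $m=d-6L$, $\eta=L^{-1/4}$ and
$\Delta=(\kappa'-\kappa)/2$. Let $\xi_0,\xi_1$ be independent and uniform in the
unit disc, and set
\[
\psi=\varphi+\eta(\xi_0+\xi_1x^m).
\]
Independently, choose an arc $\Gamma'$ of length $\kappa+\Delta$ uniformly among
those contained in $\Gamma$. Each of its endpoints has density at most $1/\Delta$
on $\T$. Let $S$ be the open sector with vertex $0$ spanned by $\Gamma'$. Almost
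surely $\psi$ has $m$ simple roots, none of them on $\partial S$.

With probability at least $1/2$, both $|\psi_0|$ and $|\psi_m|$ are at least
$\eta/2$. Also $\sum_j|\psi_j|\le(K+2)\sqrt{m+1}$. On this event $S$ therefore
contains at least $m(\kappa+\Delta)-O(\sqrt{d\log d})$ roots of $\psi$, which is
at least $k$ for large $d$.

For a vector polynomial $H$ supported in $[L,m-L]$, define
\[
Q_H(x):=\sum_{\zeta\in S,\ \psi(\zeta)=0}
H(\zeta)\,\frac{\psi(x)}{\psi'(\zeta)(x-\zeta)} .
\]
It has degree less than $m$ and agrees with $H$ at the roots of $\psi$ in $S$.
For $x\in\T\setminus\partial S$, the function $H(w)/(\psi(w)(w-x))$ is regular at
$0$ and is $O(|w|^{-2})$ at infinity. The residue theorem gives
\[
Q_H(x)=\one_{\Gamma'}(x)H(x)-\frac{\psi(x)}{2\pi i}
\int_{\partial S}\frac{H(w)\,dw}{\psi(w)(w-x)} .
\]
On $\T$ we have $|\psi|\le|\varphi|+2$. Let $G(w)$ be the $L^2(\T)$ norm of the
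function $x\mapsto(|\varphi(x)|+2)/|w-x|$; it does not depend on $\xi_0,\xi_1$.
By Minkowski's integral inequality,
\begin{equation}\label{mink}
\|Q_H-\one_{\Gamma'}H\|\le\frac1{2\pi}\int_{\partial S}
\frac{|H(w)|\,G(w)}{|\psi(w)|}\,|dw| .
\end{equation}
We take the expectation of the right side. Since $\Ex|b+\xi_0|^{-1}\le2$ for all
$b\in\C$, and likewise for $\xi_1$,
\[
\Ex\frac1{|\psi(w)|}\le\frac{2}{\eta\max(1,|w|^m)} .
\]
For $\rho>0$, $\rho\ne1$, the support of $H$ and the Poisson integral give
\[
\frac{\|H(\rho\,\cdot)\|}{\max(1,\rho^m)}\le\|H\|\min(\rho,\rho^{-1})^L,\qquad
\|G(\rho\,\cdot)\|\le\frac{K+2}{\sqrt{|1-\rho^2|}} .
\]
Average (\ref{mink}) first over $\xi_0,\xi_1$, then over the direction of each of
the two rays, and apply the Cauchy--Schwarz inequality on $\T$. The result is
\begin{equation}\label{err}
\Ex\|Q_H-\one_{\Gamma'}H\|\le\frac{2(K+2)\|H\|}{\pi\eta\Delta}
\int_0^\infty\frac{\min(\rho,\rho^{-1})^L}{\sqrt{|1-\rho^2|}}\,d\rho
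\le C_1\|H\|L^{-1/4},
\end{equation}
because the integral is $O(L^{-1/2})$. Here $C_1$ depends only on $K$ and
$\Delta$.

Now write $E=x^LH_1+x^{5L}H_2$, where the first summand consists of the terms of
degree at most $d/2$. Both $H_1$ and $H_2$ are supported in $[L,m-L]$. The
polynomial
\[
P:=x^LQ_{H_1}+x^{5L}Q_{H_2}
\]
is supported in $[L,d-L]$ and agrees with $E$ at the roots of $\psi$ in $S$. By
(\ref{err}) and Markov's inequality,
$\|P-\one_{\Gamma'}E\|\le8C_1KL^{-1/4}$ with probability at least $3/4$. Fix an
outcome for which this holds and $S$ contains at least $k$ roots of $\psi$.

The system $\tilde f=\lambda\psi+E-P$ lies in $\C[x]_d^N$ and vanishes at these
roots. We have $f-\tilde f=h+P+\lambda(\varphi-\psi)$. Here $h$ and $P$ have
disjoint supports, and the last term has norm at most $2K\eta$. The claim
follows.
\end{proof}

The term $h$ is paid for in full. The next definition measures how much of the
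input lies at the ends.

\begin{definition}\label{endmass}
A sequence of systems $f\in\C[x]_d^N$ of norm one has {\bf end mass} $\mu$ if,
for each $j\ge0$, the coefficients of $x^j$ and of $x^{d-j}$ converge to vectors
$a_j$ and $c_j$, and
\[
\mu=\sum_{j\ge0}\bigl(|a_j|^2+|c_j|^2\bigr).
\]
\end{definition}

We have $0\le\mu\le1$, and every sequence of systems of norm one has a
subsequence with an end mass. Put $a=\sum a_jx^j$ and $c=\sum c_jx^{-j}$, which
are square integrable on $\T$. Let $L_d\to\infty$ slowly enough, and let $g$ be
the part of $f$ supported in $[L_d,d-L_d]$. Then
\begin{equation}\label{split}
\|f-(a+g+x^dc)\|\to0,\qquad\|g\|^2\to1-\mu .
\end{equation}

\begin{theorem}\label{light}
Let $N\ge2$ and $k/d\to\kappa\in(0,1)$. Every sequence of systems of norm one and
end mass zero satisfies
\[
\limsup\delta_k(f)\le\Bigl(1-\frac1N\Bigr)\kappa .
\]
There is such a sequence for which $\delta_k(f)$ converges to this bound.
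\end{theorem}

\begin{proof}
By (\ref{split}) we may replace $f$ by $g$. Let $\varphi$ be a component of $g$
of largest norm, $\lambda$ the corresponding coordinate vector, and
$E=g-\lambda\varphi$. Then $\|E\|^2\le1-1/N$. By averaging over rotations, some
arc $\Gamma$ of length $\kappa'$ has $\int_\Gamma|E|^2\le\kappa'(1-1/N)$. For
fixed $L$ and large $d$, Proposition \ref{sector} applies with $h=0$ and $K=1$.
Let $d\to\infty$, then $L\to\infty$, then $\kappa'\to\kappa$. For the second
statement take $L=\lfloor\sqrt d\rfloor$ in Proposition \ref{spaced}.
\end{proof}

\subsection{Joining the two ends}

When $\mu>0$, the product $\lambda\varphi$ should also approximate both ends of
$f$. We take $\lambda$ to be quadratic in a high power $u$ of $x$, with its
extreme coefficients parallel to $a$ and $c$. The middle coefficient is chosen so
that the line $\C\lambda$ captures, on average, a fixed fraction $r$ of the
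squared length of every vector.

Throughout this subsection $p$ and $r$ are real numbers with
\begin{equation}\label{pr}
0<r\le p\le\frac12,\qquad (N-2)r\le1-2p,\qquad (N-1)r\le\frac{1-p}{1+p}.
\end{equation}

\begin{lemma}\label{conic}
Let $\hat a,\hat c\in\C^N$ be unit vectors such that $t=\hat a^*\hat c$ satisfies
$0<|t|<1$. There are vectors $b_1,\dots,b_{N-1}$ such that the curves
\[
\Lambda(u)=\sqrt p\,\hat a+(\pm b_1\pm\dots\pm b_{N-1})\,u+\sqrt p\,\hat c\,u^2
\]
have the following properties.
\begin{enumerate}
\item For all signs and all $u\in\T$ we have $|\Lambda(u)|=|1+ptu^2|$.
\item The mean of $\Lambda\Lambda^*/|\Lambda|^2$ over the signs and over
$u\in\T$ has all its eigenvalues at least $r$.
\end{enumerate}
If $\hat a$ and $\hat c$ depend continuously on a parameter in a closed interval,
the $b_j$ can be chosen to depend continuously on it.
\end{lemma}

\begin{proof}
Write $t=|t|\vartheta^2$ with $\vartheta\in\T$. Replacing $u$, $\hat c$, $b_j$ by
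$\vartheta u$, $\vartheta^{-2}\hat c$, $\vartheta^{-1}b_j$, we may assume that
$0<t<1$. Complete
\[
\e_0=\frac{\hat a+\hat c}{\sqrt{2+2t}},\qquad
\e_1=\frac{\hat a-\hat c}{\sqrt{2-2t}}
\]
to an orthonormal basis $\e_0,\dots,\e_{N-1}$. Put $b_j=\beta_j\e_j$, where
$\beta_j\ge0$ and
\[
\beta_j^2=r(1-p^2t^2)\quad(2\le j\le N-1),\qquad
\sum_{j=1}^{N-1}\beta_j^2=1-2p+p^2t^2 .
\]
This is possible because $(N-2)r\le1-2p$. For $u=e^{i\theta}$,
\[
u^{-1}\Lambda(u)=\sqrt{2p(1+t)}\cos\theta\;\e_0
-i\sqrt{2p(1-t)}\sin\theta\;\e_1+\sum_{j\ge1}\pm\beta_j\e_j .
\]
One contribution to the coefficient of $\e_1$ is imaginary and the other is real.
Hence $|\Lambda|^2=1+2pt\cos2\theta+p^2t^2$, which is the first property.

The mean matrix is diagonal in this basis, since each off-diagonal term is odd in
one of the signs or in $\theta$. By the Poisson integral, the means of
$|\Lambda|^{-2}$ and of $|\Lambda|^{-2}\cos2\theta$ are $1/(1-p^2t^2)$ and
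$-pt/(1-p^2t^2)$. So the diagonal entry of index $0$ is
$p(1+t)/(1+pt)\ge p\ge r$, and those of index $j\ge2$ equal $r$. The trace is
one, so the remaining entry is
\[
\frac{1-p}{1+pt}-(N-2)r\ge r
\]
by (\ref{pr}). Finally, over an interval both $\vartheta$ and the basis can be
chosen continuously.
\end{proof}

We also need Szeg\H o's theorem \cite[Chapter 3]{GS}. For a measurable weight $w$
on $\T$, bounded above and below by positive constants, the infimum of
$\int|A|^2w$ over the polynomials $A$ with $A(0)=1$ is $\exp\int\log w$.

\begin{proposition}\label{ends}
Assume (\ref{pr}). Every sequence of systems of norm one and end mass $\mu$
satisfies
\[
\limsup\delta_k(f)\le\mu\,(1-p^\kappa)+(1-\mu)(1-r)\kappa .
\]
\end{proposition}

\begin{proof}
\emph{Reduction.} By (\ref{split}) and the Lipschitz property, it suffices to
prove
\begin{equation}\label{goal}
\limsup\delta_k(a+g+x^dc)\le(\|a\|^2+\|c\|^2)(1-p^\kappa)+(1-\mu)(1-r)\kappa
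\end{equation}
for a dense set of pairs $(a,c)$. So let $a$ be a polynomial in $x$ and $c$ a
polynomial in $x^{-1}$, and from now on let $f=a+g+x^dc$.

We may also assume that $a(x)$ and $c(x)$ are linearly independent and not
orthogonal, for every $x\in\T$. Indeed, the pairs of vectors that are dependent
or orthogonal form a real algebraic set of codimension at least two. As $\T$ has
dimension one, adding almost any pair of constant vectors to $(a,c)$ achieves
this.

Pass to a subsequence along which $\delta_k(f)$ tends to its upper limit and
$|g|^2$ converges weakly to a measure $\sigma$ on $\T$. This measure has mass
$1-\mu$.

\medskip
\emph{Choice of the arc.} Fix $\kappa'\in(\kappa,1)$, $\varepsilon>0$, and a
closed arc $\Gamma$ of length $\kappa'$. Apply Szeg\H o's theorem to the weight
$w$ equal to $1/p$ on $\Gamma$ and to $1$ elsewhere, and multiply a nearly
optimal polynomial by $p^{\kappa'}$. We obtain a polynomial $A$ with
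$A(0)=p^{\kappa'}$ and $\int|A|^2w\le p^{\kappa'}+\varepsilon$. The function
\[
q:=|1-A|^2+(p^{-1}-1)\one_\Gamma|A|^2=1-2\operatorname{Re}A+w|A|^2
\]
then has $\int q\le1-p^{\kappa'}+\varepsilon$. Rotating $A$ and $\Gamma$ together
and averaging, we find a position in which
\begin{equation}\label{rot}
\begin{split}
\int q\,(|a|^2+|c|^2)+(1-r)\sigma(\Gamma)\le{}&
(\|a\|^2+\|c\|^2)(1-p^{\kappa'}+\varepsilon)\\
&+(1-\mu)(1-r)\kappa' .
\end{split}
\end{equation}
We fix this position.

\medskip
\emph{A construction in two variables.} By the Fej\'er--Riesz theorem there are
scalar polynomials $O_a,O_c$ without zeros in the closed unit disc such that
$|O_a|=|a|$ and $|O_c|=|c|$ on $\T$. On $\T$ put
\[
\hat a=a/O_a,\quad \hat c=c/\overline{O_c},\quad t=\hat a^*\hat c,\quad
\alpha=AO_a/\sqrt p,\quad\gamma=\overline{AO_c}/\sqrt p .
\]
The Fourier series of $\hat a$ and $\alpha$ contain only nonnegative powers of
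$x$. Those of $\hat c$ and $\gamma$ contain only nonpositive powers.

Choose the vectors $b_j(x)$ of Lemma \ref{conic} continuously on $\Gamma$, and
extend them to continuous functions on $\T$ in any way. For each choice of signs
we get a continuous function $\Lambda(x,u)$ on $\T^2$. Define two scalar
functions $X,Z$ and a row vector $Y$ by
\[
X=\frac{\alpha}{1+ptu^2},\qquad Y=\frac{\Lambda^*}{|1+ptu^2|^2},\qquad
Z=\frac{\gamma u^{-2}}{1+p\bar tu^{-2}} .
\]
The means over $u$ of $\Lambda X$ and $\Lambda Z$ are $Aa$ and $\bar Ac$. For
$x\in\Gamma$, Lemma \ref{conic} shows that $|\Lambda X|=|Aa|/\sqrt p$, that
$|\Lambda Z|=|Ac|/\sqrt p$, and that $\Lambda Y$ is the orthogonal projection
onto $\C\Lambda$. Let $\Ex$ denote the mean over $u$ and the signs. For
$x\in\Gamma$ it follows that
\begin{equation}\label{means}
\begin{aligned}
\Ex|Aa-\Lambda X|^2&=(p^{-1}-1)|A|^2|a|^2,\\
\Ex|\bar Ac-\Lambda Z|^2&=(p^{-1}-1)|A|^2|c|^2,\\
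\Ex|g-\Lambda Yg|^2&\le(1-r)|g|^2 .
\end{aligned}
\end{equation}

\medskip
\emph{Passage to polynomials.} Fix $\varepsilon'\in(0,1)$. Let
$\tilde\Lambda,\tilde X,\tilde Y,\tilde Z$ be Fej\'er means in $(x,u)$ that
approximate $\Lambda,X,Y,Z$ uniformly within $\varepsilon'$. Fej\'er means
introduce no new monomials. Therefore:
\begin{itemize}
\item $\tilde\Lambda$ involves only $u^0,u^1,u^2$. The coefficient of $u^0$ is a
polynomial in $x$, and that of $u^2$ is a polynomial in $x^{-1}$.
\item $\tilde X$ involves only $u^j$ with $j\ge0$. The coefficient of $u^0$ is a
polynomial in $x$.
\item $\tilde Z$ involves only $u^j$ with $j\le-2$. The coefficient of $u^{-2}$
is a polynomial in $x^{-1}$.
\end{itemize}
Let $\tilde a$ and $\tilde c$ be the coefficients of $u^0$ in
$\tilde\Lambda\tilde X$ and $\tilde\Lambda\tilde Z$. They are polynomials in $x$
and in $x^{-1}$ respectively, uniformly within $O(\varepsilon')$ of $Aa$ and
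$\bar Ac$.

Let $J$ bound the absolute values of the exponents of $x$ in $a$, in $c$ and in
all these Fej\'er means. Take $L>2J$ and substitute $u=\omega x^{3L}$, where
$\omega\in\T$. Set
\begin{gather*}
\lambda=\tilde\Lambda,\qquad\varphi=\tilde X+\tilde Yg+x^d\tilde Z,\qquad
h=(a-\tilde a)+x^d(c-\tilde c),\\
E=(\tilde a-\tilde\Lambda\tilde X)+(g-\tilde\Lambda\tilde Yg)
+x^d(\tilde c-\tilde\Lambda\tilde Z).
\end{gather*}
Then $f=h+\lambda\varphi+E$.

We check the hypotheses of Proposition \ref{sector} for large $d$. Recall that
$g$ is supported in $[L_d,d-L_d]$ with $L_d\to\infty$. The list above shows that
$\lambda$ is supported in $[0,6L]$ and $\varphi$ in $[0,d-6L]$. The support of
$h$ avoids $[L,d-L]$ because $2J<L$. Before the substitution,
$\tilde a-\tilde\Lambda\tilde X$ contains only positive powers of $u$, so
afterwards its exponents are at least $3L-2J>2L$. Likewise those of
$\tilde c-\tilde\Lambda\tilde Z$ are less than $-2L$. Thus $E$ is supported in
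$[2L,d-2L]$. The norm bounds hold with a constant $K$ independent of $L$, $d$,
$\omega$ and the signs, since the Fej\'er means are bounded on $\T^2$.

\medskip
\emph{The estimate.} Fix $L$. Write $E=E_1+E_2+x^dE_3$, in the order displayed
above. The functions $E_1$ and $E_3$ do not depend on $d$, while $E_2$,
$x^{-d}E_2$ and $x^dE_3$ tend weakly to zero in $L^2$. So the cross terms in
$\int_\Gamma|E|^2$ tend to zero. By bounded convergence, so do their means over
$\omega$ and the signs.

For each $x$, the point $u=\omega x^{3L}$ is uniform on $\T$ when $\omega$ is.
Hence (\ref{means}) gives
\[
\Ex\Bigl(\|h\|^2+\int_\Gamma|E|^2\Bigr)\le
\int q\,(|a|^2+|c|^2)+(1-r)\int_\Gamma|g|^2+O(\varepsilon')+o(1),
\]
where the constant in $O(\varepsilon')$ is independent of $L$ and $d$. Since
$\Gamma$ is closed, $\limsup\int_\Gamma|g|^2\le\sigma(\Gamma)$.

For each $d$, choose $\omega$ and the signs so that
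$\|h\|^2+\int_\Gamma|E|^2$ is at most its mean. Apply Proposition \ref{sector}
and (\ref{rot}). Letting $d\to\infty$, $L\to\infty$, $\varepsilon'\to0$,
$\varepsilon\to0$ and $\kappa'\to\kappa$, in this order, proves (\ref{goal}).
\end{proof}

\subsection{The largest distance}

We can now prove the main result. It makes no assumption on the coefficients.

\begin{theorem}\label{pairs}
Let $d\to\infty$ and $k/d\to\kappa\in(0,1)$. Then
$\delta_k\bigl((1,x^d)/\sqrt2\bigr)\to1-2^{-\kappa}$, and
\[
1-2^{-\kappa}\le\liminf R_2(d,k)\le\limsup R_2(d,k)
\le\max\Bigl\{1-2^{-\kappa},\frac{2\kappa}3\Bigr\}.
\]
In particular, if $\kappa\le1/9$ then
\[
\lim R_2(d,k)=1-2^{-\kappa}.
\]
In that range, if a sequence of pairs of norm one has end mass $\mu$ and
$\delta_k(f)\to1-2^{-\kappa}$, then $\mu=1$.
\end{theorem}

\begin{proof}
The lower bounds follow from Proposition \ref{fermat}. For $N=2$ the values
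$p=1/2$ and $r=1/3$ satisfy (\ref{pr}), so Proposition \ref{ends} gives
\begin{equation}\label{two}
\limsup\delta_k(f)\le\mu\,(1-2^{-\kappa})+(1-\mu)\frac{2\kappa}3 .
\end{equation}
The pairs $(1,x^d)/\sqrt2$ have $\mu=1$, which proves the first statement. For
the upper bound on $R_2$, take maximizers along a sequence that realizes the
upper limit, extract a subsequence with an end mass, and apply (\ref{two}).

The function $1-2^{-\kappa}-2\kappa/3$ is concave and vanishes at $0$. It is
positive at $1/9$, because $(27/25)^9=1.9990\ldots<2$. It is therefore positive
on $(0,1/9]$, and the last two statements follow.
\end{proof}

\begin{theorem}\label{general}
Let $N\ge2$ be fixed, $d\to\infty$ and $k/d\to\kappa\in(0,1)$. Then
\[
\Bigl(1-\frac1N\Bigr)\kappa\le\liminf R_N(d,k)\le\limsup R_N(d,k)
\le\Bigl(1-\frac1{5N}\Bigr)\kappa .
\]
\end{theorem}

\begin{proof}
The lower bound is contained in Theorem \ref{light}. For $N=2$, Theorem
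\ref{pairs} gives the upper bound $\kappa\log2<9\kappa/10$. For $N\ge3$, the
values $p=2/5$ and $r=1/(5N)$ satisfy (\ref{pr}), and
\[
1-p^\kappa\le\kappa\log\frac52<\frac{14}{15}\kappa\le(1-r)\kappa .
\]
Apply Proposition \ref{ends} to a subsequence of maximizers, as before.
\end{proof}

\begin{remark}
We do not know whether $R_2(d,k)\to1-2^{-\kappa}$ for every $\kappa<1$. The
formula is correct at the other endpoint, since $R_2(d,d)=1/2$ by Proposition
\ref{fermat} and the Eckart--Young theorem. Our restriction on $\kappa$ comes
from the value $r=1/3$ in Lemma \ref{conic}, which is approached when the two
ends of the input are nearly parallel. For $N\ge3$ we have not determined the
asymptotic value of $R_N(d,k)$.
\end{remark}

\section{Multivariate case}

In this section we treat Problem \ref{prob2}. Let $B$ be a set of $D$ monomials
in $n$ variables, and let $1\le k\le D$. For
$\bz=(\bz_1,\dots,\bz_k)\in(\C^n)^k$ put
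\[
V_B(\bz)=(b(\bz_i))_{1\le i\le k,\;b\in B},\qquad M_B=V_BV_B^* .
\]
As in \cite{RSS}, let $\mathcal R_B$ be the set where $V_B$ has rank $k$. For
$\bz\in\mathcal R_B$, the Weierstrass map $\W_f(\bz)$ is the perturbation of
least norm, with components in the span of $B$, whose subtraction makes $f$
vanish at $\bz_1,\dots,\bz_k$. By \cite[Section 3]{RSS},
\[
\|\W_f(\bz)\|^2=\sum_{l=1}^N\mathbf f_l^*M_B(\bz)^{-1}\mathbf f_l,\qquad
\mathbf f_l=(f_l(\bz_1),\dots,f_l(\bz_k))^T .
\]
We set $\delta_k(f)=\inf_{\mathcal R_B}\|\W_f\|^2$. For $B=\{1,x,\dots,x^d\}$
this agrees with the earlier definition.

\begin{proposition}\label{volume}
If every component of $f$ lies in the span of $B$, then
$\delta_k(f)\le(k/D)\|f\|^2$.
\end{proposition}

\begin{proof}
We show that the mean of $\|\W_f\|^2$ over $(\T^n)^k$, with weight $\det M_B$,
equals $(k/D)\|f\|^2$. It suffices to treat a single polynomial $f$ of norm one.
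The monomials are orthonormal on $\T^n$, and $M_B$ is unchanged if $B$ is
replaced by another orthonormal basis of its span. Choose such a basis containing
$f$. As in (\ref{lev}),
\[
\|\W_f\|^2\det M_B=\det M_B-\det M_{B\setminus\{f\}} .
\]
By orthonormality, the squared modulus of each $k\times k$ minor of $V_B$ has
integral $k!$. The Cauchy--Binet formula now shows that the weighted mean is
$1-\binom{D-1}{k}/\binom Dk=k/D$.
\end{proof}

\begin{theorem}\label{multi}
Let $B$ consist of the $D=\binom{n+d}n$ monomials of degree at most $d$, where
$d\ge1$. Let $N>n$ and $1\le k\le D$. The maximum $R$ of $\delta_k(f)$ over the
systems of $N$ polynomials of degree at most $d$ with $\|f\|=1$ satisfies
\[
\frac1{(n+1)n^n}\,\frac kD\le R\le\frac kD .
\]
If $k=1$ or $N\ge D$, then $R=k/D$.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{volume}. Fix $\bz\in\mathcal R_B$. Put
$x_0=1$ and regard the monomials of degree at most $\nu$ as homogeneous monomials
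of degree $\nu$ in $x_0,\dots,x_n$. For $\nu\ge d$ and such a monomial $b$, let
$\ell_\nu(b)$ be its squared distance to the polynomials of degree at most $\nu$
that vanish at $\bz_1,\dots,\bz_k$. As in (\ref{lev}), $\sum_b\ell_\nu(b)=k$.

If $N\ge D$, take all the monomials of $B$, divided by $\sqrt D$ and padded with
zeros. Then $\|\W_f\|^2=k/D$ everywhere on $\mathcal R_B$.

For the other claims take $f=(x_0^d,\dots,x_n^d)/\sqrt{n+1}$, padded with zeros,
and let $\nu=(n+1)(d-1)+1$. Each monomial of degree $\nu$ has the form $x_i^db$,
where $b$ is one of the $\binom{nd}n\le n^nD$ monomials of degree $n(d-1)$.
Multiplication by $b$ preserves norms and roots, so
$\ell_\nu(x_i^db)\le\ell_d(x_i^d)$. Summing gives
\[
k\le n^nD\sum_{i=0}^n\ell_d(x_i^d)=(n+1)n^nD\,\|\W_f(\bz)\|^2 ,
\]
which is the lower bound.

Finally let $k=1$. Put $y_0=1$, and let $y_1,\dots,y_n$ be the squared moduli of
the coordinates of $\bz_1$. By the inequality of arithmetic and geometric means,
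\[
M_B=\sum_{\alpha_0+\dots+\alpha_n=d}y^\alpha
\le\sum_{\alpha}\sum_{i=0}^n\frac{\alpha_i}d\,y_i^d
=\frac D{n+1}\sum_{i=0}^ny_i^d=D\,|f(\bz_1)|^2 .
\]
Hence $\|\W_f(\bz)\|^2\ge1/D$.
\end{proof}

\end{document}
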